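\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\begin{center}
{\Large Sequential Subsample Least Squares and the Least Possible
Contamination with Multiple Treatments\medskip}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

When the effects of treatments $D=0,1,...,J$ are heterogeneous, each slope of
the usual ordinary least squares estimator (OLS) is contaminated by the other
treatments. The subsample OLS repairs the comparisons with the control, but
not those between two treatments. The known repairs for all comparisons need
subjects who could have received every treatment. This paper finds how much
contamination is unavoidable, for any $J$ and any propensity scores. Let $k$
be the largest number such that every $k$ treatments overlap. For an outcome
in $[0,1]$ and $k\leq J$, the least possible contamination in large samples
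is exactly $1/(k+1)$, however large $J$ is. In contrast, if no subject has
more than $k$ treatments available, every estimator linear in the outcome has
worst-case contamination at least $(J+1-k)/(2J+1-k)$, which tends to $1/2$ as
$J$ grows. We attain $1/(k+1)$ with a sequential version of the subsample OLS,
and prove a finite-sample bound for it. The estimator is minimax up to a
logarithmic factor for every design, every finite family of contrasts, and
every degree of propensity score misspecification.\bigskip

\textbf{Running Head}: How much contamination is unavoidable.\pagebreak

\section{Introduction}

Consider a treatment $D=0,1,...,J$ with dummies $D_j\equiv 1[D=j]$,
covariates $X$, potential outcomes $Y^0,...,Y^J$ and the observed outcome
$Y=\sum_jD_jY^j$. Let
\[
\pi_j(X)\equiv E(D_j|X),\qquad m_j(X)\equiv E(Y^j|X),\qquad
\mu_{jl}(X)\equiv m_j(X)-m_l(X).
\]
For $J=1$ and a propensity score (PS) linear in $X$, the OLS of $Y$ on $(D,X)$
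estimates a weighted average of $\mu_{10}(X)$ (Angrist 1998). This fails for
$J\geq2$. Lee (2023, Theorem 1) showed for $J=2$, with an extension to $J=3$,
that the $D_d$-slope picks up the effects of the other treatments.
Goldsmith-Pinkham et al.\ (2024) established this ``contamination'' for any $J$.

The remedy in Lee (2023, Theorems 2 and 3) is to regress $Y$ on the PS residual
within the subsample $D=0,d$. With a correctly specified PS, this subsample
OLS is consistent for the average $\beta_d$ of $\mu_{d0}(X)$ under the overlap
weight (OW) $\pi_0\pi_d/(\pi_0+\pi_d)$. But the weight changes with $d$, so
contamination returns when two treatments are compared. Take two equally
likely strata with $(\pi_0,\pi_1,\pi_2)=(1/4,1/2,1/4)$ and $(1/4,1/4,1/2)$.
Let $Y^0=0$, and let $Y^1=Y^2$ be the dummy for the first stratum. Then
$\beta_1-\beta_2=4/7-3/7$, although treatments 1 and 2 are identical. Running a
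separate subsample OLS for each pair does not settle the matter, because the
results need not be transitive (Li and Li 2019).

Li and Li (2019) and Goldsmith-Pinkham et al.\ (2024) therefore use one weight
for all pairs, such as $(\sum_j1/\pi_j)^{-1}$. This weight is zero as soon as
one treatment is unavailable, which is typical when the treatments are
hospitals or schools. McClean et al.\ (2024, Theorem 1) proved, for parameters
defined by stochastic interventions, that identified and exactly comparable
parameters require some subjects to have a chance of receiving every
treatment. These works are the closest to ours. They leave open what can be
achieved when such subjects are rare or absent.

\textit{This paper determines the least contamination that any estimator can
achieve, for any $J$ and any PS, and gives an estimator achieving it.}\bigskip

To be specific, take any estimator
$\hat\theta=(\hat\theta_0,...,\hat\theta_J)'$ with $\hat\theta_0=0$, computed
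from $N$ subjects. With $a_+\equiv\max(a,0)$, define its contamination as
\begin{equation}
L(\hat\theta)\equiv\max_{j\neq l}\{\hat\theta_j-\hat\theta_l-
\max_{i\leq N}\mu_{jl}(X_i)\}_+ . \tag{1.1}
\end{equation}
Both orders of each pair appear in (1.1). Hence $L(\hat\theta)\leq r$ holds if
and only if each $\hat\theta_j-\hat\theta_l$ is within $r$ of some average of
its own effect $\mu_{jl}(X_i)$ with non-negative weights. For a pair with a
constant effect, this is the ordinary estimation error. The criterion is a
quantitative form of the comparability of McClean et al.\ (2024) and the
``weak causality'' of Blandhol et al.\ (2022).

With $E_N$ denoting the sample average, define the \textit{overlap of order} $k$:
\begin{equation}
\Omega_k\equiv\min_{S\subset\{0,...,J\},\ |S|=k}
E_N\{\min_{j\in S}\pi_j(X)\},\qquad k=1,...,J+1. \tag{1.2}
\end{equation}
The weight $\min_j\pi_j$ is the matching weight of Yoshida et al.\ (2017), and
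$N\Omega_k$ is the effective sample size for the worst group of $k$
treatments. The subsample OLS for all pairs needs $N\Omega_2$ to be large,
whereas a common weight needs $N\Omega_{J+1}$ to be large. Our main result
covers all orders. For outcomes in $[0,1]$, a known PS and each $k\leq J$,
\begin{equation}
\frac{4^{-N\Omega_{k+1}}}{k+1}\ \leq\ \inf_{\hat\theta}\ \sup\ E\{L(\hat\theta)\}
\ \leq\ \frac1{k+1}+C\sqrt{\frac{\log\{(J+1)N\}}{N\Omega_k}}, \tag{1.3}
\end{equation}
where the supremum is over all outcome distributions and $C$ is a universal
constant. Thus \textit{contamination can vanish even though no subject could
have received all treatments}. The usual OLS, the subsample OLS and weighting
estimators all miss this possibility, because they are linear in $Y$.

Section 2 gives lower bounds for all estimators and for linear ones. Section 3
introduces our estimator, proves the upper bound with a possibly misspecified
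PS, and shows near-optimality for every design. Section 4 works out two
examples, and Section 5 concludes. The proofs are in the appendix.

\section{Multiple Treatments with Overlap of Any Order}

All probability statements are conditional on $X_1,...,X_N$, except in the
second example of Section 4. We assume that the subjects are independent, that
$D_j$ is independent of $Y^j$ given $X$ (Imbens 2000), and that
$0\leq Y^j\leq1$. The outcome may be continuous, discrete or mixed. Nothing is
assumed about the form of $m_j(\cdot)$ or $\pi_j(\cdot)$, and $\pi_j(X)=0$ is
allowed. Write $\pi_{ij}\equiv\pi_j(X_i)$, $m_{ij}\equiv m_j(X_i)$ and
$m_i\equiv(m_{i0},...,m_{iJ})'$.

The size of effect heterogeneity is
\begin{equation}
H\equiv\min_{\beta}\ \max_{i,\ j\neq l}\ \{\mu_{jl}(X_i)-(\beta_j-\beta_l)\}.
\tag{2.1}
\end{equation}
It is zero if and only if all effects are constant over the sample, and
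$H\leq h$ if all $m_{ij}$ lie in $[0,h]$.

Call an estimator \textit{linear} if $\hat\theta=b_0+\sum_ib_iY_i$, where the
vectors $b_0,...,b_N$ may depend in any way on the covariates, the treatments
and the PS. Let $S_i$ consist of the $k$ treatments with the largest
$\pi_{ij}$, with ties broken by label, and let
$\tau_k\equiv N^{-1}\sum_i\sum_{j\notin S_i}\pi_{ij}$. Then $\tau_k=0$ if no
subject has more than $k$ treatments available.\bigskip

\textbf{THEOREM 1.} \textit{Let $1\leq k\leq J$ and $0<h\leq1$, and let the PS
be known. (i) For any estimator, there are binary potential outcomes with
$H\leq h$, and a pair $(j,l)$ with a constant effect $\mu_{jl}$, such that}
\begin{equation}
E|\hat\theta_j-\hat\theta_l-\mu_{jl}|\ \geq\ 4^{-N\Omega_{k+1}}\frac h{k+1}.
\tag{2.2}
\end{equation}
\textit{(ii) For any linear estimator, the same statement holds with the lower
bound}
\begin{equation}
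(1-N\tau_k)\ h\ \frac{J+1-k}{2J+1-k}. \tag{2.3}
\end{equation}
\textit{Both are also lower bounds for $E\{L(\hat\theta)\}$.}\bigskip

\textbf{Remark 1.} The effect that is estimated badly in Theorem 1 is a
constant, so no choice of weight can excuse the error. The pair $(j,l)$ may
also overlap well, in which case its own subsample OLS is accurate. The error
is forced by the other treatments.\bigskip

\textbf{Remark 2.} Part (ii) extends the inconsistency of the usual OLS to all
linear estimators when $N\tau_k$ is small. These include the robustified
subsample OLS of Lee (2023), whose centering of $Y$ is done by least squares,
and the weighting estimator of Li and Li (2019). They also include the
interacted regression and the common-weight estimator of Goldsmith-Pinkham et
al.\ (2024).\bigskip

\textbf{Remark 3.} For $k=h=1$, the constant $1/2$ in (2.2) is the half-width
of the bounds of Manski (1990). For $k=J$, (2.2) quantifies the necessity
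result of McClean et al.\ (2024). As $J\rightarrow\infty$ with $k$ fixed, the
fraction in (2.3) returns to $1/2$: linear estimators then gain nothing from
overlap of order $k$.

\section{Sequential Subsample Least Squares}

One could try to attain $1/(k+1)$ by estimating weighted means for every group
of $k$ treatments. But there are $\binom{J+1}k$ groups, and a union bound over
them costs a factor of order $\sqrt{k\log J}$. The estimator below enumerates
no groups, and it does not need to know $k$ or $H$.

\subsection{Estimator}

We allow contrasts other than pairwise ones, such as interactions or
differences between group averages. Let $\mathcal C$ be a non-empty finite set
of vectors $c$ with $\sum_jc_j=0$ and $\sum_j|c_j|=2$, which contains $-c$
along with $c$. Define
\[
L_{\mathcal C}(\hat\theta)\equiv\max_{c\in\mathcal C}
(c'\hat\theta-\max_ic'm_i)_+ .
\]
With $e_j$ denoting a unit vector, the \textit{pairwise family}
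$\{e_j-e_l:j\neq l\}$ gives (1.1).

Let $p_i\equiv p(X_i)$ be a probability vector serving as the working PS. It
may be an ordered probit or multinomial logit fitted to a separate sample, on
which we condition. Its error $\eta$ is defined by
\begin{equation}
\eta^2\equiv\max_{c\in\mathcal C}\frac1N\sum_i\sum_{j:c_j\neq0}
(\sqrt{p_{ij}}-\sqrt{\pi_{ij}})^2. \tag{3.1}
\end{equation}
Given a bound $\bar\eta\geq\eta$ and a level $\delta\in(0,1)$, set
\begin{equation}
\mathcal T\equiv\{-1,-1+\tfrac1N,...,1\},\quad M\equiv|\mathcal C|(2N+1),\quad
\epsilon^2\equiv20\bar\eta^2+\frac{12}N\log\frac{|\mathcal C|M}\delta. \tag{3.2}
\end{equation}

Each $(c,t)\in\mathcal C\times\mathcal T$ stands for the hypothesis that
$c'm_i\leq t$ for all $i$. For $y\in B\equiv[0,1]^{J+1}$, the least squares
distance from this hypothesis is
\begin{equation}
d_{ict}(y)\equiv\min_{v\in B,\ c'v\leq t}\ \sum_jp_{ij}(y_j-v_j)^2. \tag{3.3}
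\end{equation}
If $p_{ij}>0$, let $a_{ict,j}(y)$ be the residual $y_j-v_j$ at the minimum,
which is unique. If $p_{ij}=0$, set $a_{ict,j}(y)\equiv0$.

Start with $W_{ct}=1$ for all $(c,t)$. For $i=1,...,N$ in turn, do the
following two steps.\medskip

\textit{Step 1.} Without using $(D_i,Y_i)$, let $\hat y_i$ minimize
$\sum_{c,t}W_{ct}d_{ict}(y)$ over $B$. If there are several minimizers, take
the one with the smallest norm.

\textit{Step 2.} Multiply each $W_{ct}$ by $1+\xi_{ict}/4$, where
$\xi_{ict}\equiv a_{ict,D_i}(\hat y_i)\cdot(\hat y_{iD_i}-Y_i)$.\medskip

\noindent Then compute
\begin{equation}
\hat u_c\equiv\min\{t\in\mathcal T:\frac1N\sum_id_{ict}(\hat y_i)\leq\epsilon^2\},
\qquad\hat r\equiv\min_{\theta}\max_{c\in\mathcal C}(c'\theta-\hat u_c). \tag{3.4}
\end{equation}
Our estimator $\hat\theta$ is any minimizer in (3.4), normalized by
$\hat\theta_0=0$. The computation consists of $N$ convex quadratic problems
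and one linear program, each of size polynomial in $J$, $N$ and $|\mathcal C|$.

To see the link with the subsample OLS, let $c=e_j-e_l$ with
$p_{ij},p_{il}>0$, and suppose that $v\in B$ does not bind in (3.3). Dropping
$i$, we have
\[
d_{ct}(y)=\frac{p_jp_l}{p_j+p_l}(y_j-y_l-t)_+^2,\qquad
a_{ct,D}(y)=(y_j-y_l-t)_+(D_j+D_l)\Big(D_j-\frac{p_j}{p_j+p_l}\Big).
\]
So Step 1 is a least squares fit with the OW, and $\xi_{ict}$ multiplies an
outcome residual by the subsample PS residual, as in Lee (2023).

The update in Step 2 is that of Cesa-Bianchi et al.\ (2007). Step 1 is chosen
so that the total weight cannot increase, whatever $(D_i,Y_i)$ turns out to
be. This idea comes from Blackwell (1956) and from the defensive forecasting of
Vovk et al.\ (2005). The fits $\hat y_i$ need not be close to $m_i$. They only
have to be close to each true hypothesis, which is why no outcome model is
needed.\bigskip

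\textbf{THEOREM 2.} \textit{If $\eta\leq\bar\eta$, then with probability at
least $1-\delta$,}
\begin{equation}
\hat u_c\leq\max_ic'm_i+\frac1N\qquad\text{\textit{for all} }c\in\mathcal C.
\tag{3.5}
\end{equation}
\textit{On this event, $L_{\mathcal C}(\hat\theta)\leq(\hat r+1/N)_+$.}\bigskip

The estimator thus reports a confidence bound for its own contamination. For a
constant contrast $c'm_i$, the interval $c'\hat\theta\pm(\hat r+1/N)$ covers it
on the event (3.5), however heterogeneous the other effects are.

\subsection{Contamination Bound}

The next theorem shows that $\hat r$ is as small as Theorem 1 allows. Define
\[
B_1\equiv\frac12,\qquad
B_k\equiv\min\Big(\frac1{k+1},\frac H{k-1}\Big)\ \text{ for }2\leq k\leq J,\qquad
B_{J+1}\equiv0.
\]

\textbf{THEOREM 3.} \textit{For the pairwise family and $\eta\leq\bar\eta$,
with probability at least $1-\delta$,}
\begin{equation}
L(\hat\theta)\ \leq\ \min_{1\leq k\leq J+1}
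\Big(B_k+\frac{4\epsilon}{\sqrt{\Omega_k}}\Big). \tag{3.6}
\end{equation}
\textit{With $\delta=1/N$ and $N\geq2$, $E\{L(\hat\theta)\}$ is at most the
right-hand side plus $3/N$. Consequently, along any sequence of designs with
$k\leq J$, $k\epsilon/\sqrt{\Omega_k}\rightarrow0$ and
$N\Omega_{k+1}\rightarrow0$, the minimax expected contamination is
$\{1+o(1)\}/(k+1)$, and $\hat\theta$ attains it.}\bigskip

Theorems 1 and 3 give (1.3), the case $N=1$ being trivial. The reason for
$1/(k+1)$ is as follows. Along a chain of $k$ overlapping treatments, the
effects can be averaged with one weight, so they telescope. Adding one more
comparison at each end of the chain creates a discrepancy of at most $1$. The
linear program in (3.4) spreads that discrepancy over the $k+1$
comparisons.\bigskip

\textbf{Remark 4.} Let $J\rightarrow\infty$ with a known PS. By (2.2), uniform
consistency in the sense $\sup E\{L(\hat\theta)\}\rightarrow0$ requires
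$N\Omega_k\rightarrow\infty$ for each fixed $k\geq2$. By (3.6), it holds if
$N\Omega_k/\log(JN)\rightarrow\infty$ for each fixed $k$. Up to the logarithm,
this is a necessary and sufficient condition, and it does not involve
$\Omega_{J+1}$.\bigskip

\textbf{Remark 5.} The term $H/(k-1)$ shows that the estimator adapts to the
unknown heterogeneity. It matches the constant $h/(k+1)$ in (2.2) up to the
factor $(k+1)/(k-1)$. Under constant effects, pairwise overlap suffices for
consistency.\bigskip

\textbf{Remark 6.} If only the comparisons with the control matter, take
$\mathcal C=\{\pm(e_d-e_0)\}$. The proof of Theorem 3 then gives
$L_{\mathcal C}(\hat\theta)\leq4\epsilon/[\min_dE_N\{\min(\pi_0,\pi_d)\}]^{1/2}$.
For $\bar\eta=0$, this is the rate of the least precise subsample OLS, up to
the logarithm.\bigskip

\textbf{Remark 7.} For an unbounded outcome with $E\{(Y^j)^2|X\}\leq1$,
truncate $Y$ at $\pm A$, rescale it to $[0,1]$, and scale the estimate back.
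Since $(|y|-A)_+\leq y^2/(4A)$, truncation changes each effect, and hence $H$,
by at most $1/(2A)$. For $2\leq k\leq J$, (3.6) becomes
$L(\hat\theta)\leq H/(k-1)+1/A+8A\epsilon/\sqrt{\Omega_k}$.

\subsection{Optimality for Any Design and Any Contrasts}

Theorem 3 is sharp when the term $1/(k+1)$ dominates. To cover the other cases,
we use a modulus of continuity in the spirit of Donoho and Liu (1991). For
arrays $y,v\in B^N$, let
$\Vert y-v\Vert^2\equiv N^{-1}\sum_{i,j}p_{ij}(y_{ij}-v_{ij})^2$, and define
\begin{equation}
u_c(y,s)\equiv\min_{v\in B^N:\ \Vert y-v\Vert\leq s}\ \max_ic'v_i,\qquad
\rho(s)\equiv\sup_{y\in B^N}\min_\theta\max_{c\in\mathcal C}\{c'\theta-u_c(y,s)\}.
\tag{3.7}
\end{equation}
For any estimator $\tilde\theta$, let $R(\tilde\theta)$ be the supremum of
$[E\{L_{\mathcal C}(\tilde\theta)^2\}]^{1/2}$ over all outcome distributions on
$[0,1]$ and all true PS's with $\eta\leq\bar\eta$.\bigskip

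\textbf{THEOREM 4.} \textit{Let $N\geq2$, $\delta=1/N$ and
$\epsilon_0\equiv\max(N^{-1/2},\bar\eta)$. Suppose that $\bar\eta=0$ or that
the $X_i$'s are distinct. For any $J$, $p(\cdot)$ and $\mathcal C$,}
\begin{equation}
\frac{\rho(\epsilon_0)}8\ \leq\ \inf_{\tilde\theta}R(\tilde\theta)\ \leq\
R(\hat\theta)\ \leq\ 4\{20+12\log(|\mathcal C|MN)\}^{1/2}\rho(\epsilon_0).
\tag{3.8}
\end{equation}

So there is no design in which another estimator beats $\hat\theta$ in
worst-case risk by more than a logarithmic factor. Theorem 4 also shows how
far robustness to the PS can go. Without information on the outcome
regression, a PS error $\bar\eta$ costs as much as a sampling error of the same
size, for every estimator. The second-order robustness that Lee (2023) seeks
by centering $Y$ therefore has to come from such information.

\section{Examples}

Both examples use a known PS and $\delta=1/N$. The numbers come from the
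theorems, not from simulation.

First, let $J+1=2k$. Each set of $k$ treatments is the menu of equally many
subjects, and $D$ is uniform on the subject's menu. Then
\[
\Omega_k=\Big\{k\binom{2k}k\Big\}^{-1}\geq\frac{4^{-k}}k,\qquad
\Omega_{k+1}=\tau_k=0.
\]
The common weight $(\sum_j1/\pi_j)^{-1}$ is zero for everybody. By (2.3), every
linear estimator has worst-case expected contamination at least
$k/(3k-1)>1/3$, whatever $N$ is. If $k\rightarrow\infty$ and $N\geq5^k$, that
of $\hat\theta$ is $\{1+o(1)\}/(k+1)$. Thus $\hat\theta$ is uniformly
consistent here, and no linear estimator is.\bigskip

Second, fix $J$ and take a multinomial logit model, in which every PS is
positive:
\begin{equation}
\pi_j(X)=\frac{\exp(\kappa X^{(j)})}{\sum_l\exp(\kappa X^{(l)})},\qquad
X^{(0)},...,X^{(J)}\text{ independent }Uni[0,1]. \tag{4.1}
\end{equation}
Let the selection strength $\kappa$ tend to infinity, with
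$N=\lceil\kappa^\alpha\rceil$ and $k-1<\alpha<k$ for an integer $1\leq k\leq J$.
The appendix shows that, in probability over the covariates,
\begin{equation}
\frac{N\Omega_k}{\log N}\rightarrow\infty,\qquad N\Omega_{k+1}\rightarrow0,\qquad
N\tau_k\rightarrow0. \tag{4.2}
\end{equation}
Hence the minimax contamination is a step function of $\alpha$, with the values
$1/2,1/3,...,1/(J+1)$. Table 1 compares it with the lower bound for linear
estimators.

\begin{center}
\begin{tabular}{lccccc}
\hline\hline
\multicolumn{6}{c}{Table 1: Limiting Worst-Case Contamination in (4.1)}\\
& $k=1$ & $k=2$ & $k=3$ & $k=5$ & $k=9$\\ \hline
Minimax value, attained by $\hat\theta$ & 0.500 & 0.333 & 0.250 & 0.167 & 0.100\\
Lower bound if linear, $J=9$ & 0.500 & 0.471 & 0.438 & 0.357 & 0.100\\
Lower bound if linear, $J=99$ & 0.500 & 0.497 & 0.495 & 0.490 & 0.479\\
\hline\hline
\end{tabular}
\end{center}

\section{Conclusions}

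Earlier work showed that the usual OLS is contaminated, and removed the
contamination either one comparison at a time or under overlap of all
treatments. This paper found the amount that no estimator can remove. It is
$1/(k+1)$ of the outcome range when overlap holds up to order $k\leq J$, and
it does not grow with $J$. Linear estimators can be far from this value,
whereas the sequential subsample least squares estimator attains it.

The results have limits. The guarantee is closeness to some weighted average of
each effect. The weight may depend on the data and on the pair, and we give no
limit distribution. A bound on the PS error must be supplied. The constants in
(3.2) are conservative, and we do not know whether the logarithm in (3.8) is
needed. With a few treatments and good common overlap, the common-weight
estimators are simpler and avoid that logarithm. Our estimator is meant for
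designs in which that overlap is weak or absent.\bigskip

\begin{center}
{\Large APPENDIX}
\end{center}

\noindent\textbf{Proof for Theorem 1 (i)}\medskip

Take a set $S$ attaining $\Omega_{k+1}$ in (1.2), and label its elements by the
integers modulo $k+1$. Let $s_i$ be the element of $S$ with the smallest
$\pi_{ij}$, with ties broken by label. For each $j\in S$, define mean outcomes
$m^j$ that are zero outside $S$ and satisfy
\[
m^j_{i,s_i+a}=\frac{ha}{k+1}\quad(a=1,...,k),\qquad
m^j_{i,s_i}=h\cdot1[s_i=j+1].
\]
These are functions of $X_i$ with values in $[0,h]$, so $H\leq h$. Checking the
cases $s_i=j$, $s_i=j+1$ and $s_i\notin\{j,j+1\}$ gives
\[
m^j_{i,j+1}-m^j_{ij}=\frac h{k+1}\qquad\text{for all }i.
\]

Generate the $k+1$ models on one probability space. Use the same $D_i$'s, the
same independent uniform variables $U_i$, and
$Y_i=1[U_i\leq m^j_{iD_i}]$ in model $j$. The models differ only at treatment
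$s_i$. Hence they give the same data, and the same $\hat\theta$, on the event
$A\equiv\{D_i\neq s_i\text{ for all }i\}$. On $A$,
\[
\sum_{j\in S}\Big|\hat\theta_{j+1}-\hat\theta_j-\frac h{k+1}\Big|\ \geq\
\Big|\sum_{j\in S}\Big(\hat\theta_{j+1}-\hat\theta_j-\frac h{k+1}\Big)\Big|=h.
\]
So for some $j$, the expectation of the $j$th term under model $j$ is at least
$P(A)h/(k+1)$. Finally, $\pi_{is_i}\leq1/2$, and $1-x\geq4^{-x}$ on $[0,1/2]$.
Thus $P(A)=\prod_i(1-\pi_{is_i})\geq4^{-N\Omega_{k+1}}$. For a constant effect,
$L(\hat\theta)\geq|\hat\theta_j-\hat\theta_l-\mu_{jl}|$, which gives the last
statement of the theorem.\bigskip

\noindent\textbf{Proof for Theorem 1 (ii)}\medskip

Let $f\equiv J+1-k$ and $q\equiv f/J$. For each ordered pair $j\neq l$, define
two arrays, in which $s$ denotes any treatment other than $j$ and $l$:
\begin{align*}
&g^{jl}_{ij}=g^{jl}_{il}=1[j\in S_i,\ l\notin S_i],&&g^{jl}_{is}=0;\\
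&\tilde g^{jl}_{ij}=0,\quad\tilde g^{jl}_{il}=1,&&
\tilde g^{jl}_{is}=1[l\in S_i,\ j\notin S_i]/f.
\end{align*}
Binary outcomes with means $hg^{jl}$ have $\mu_{jl}=0$, and those with means
$h\tilde g^{jl}$ have $\mu_{jl}=-h$. In both models $H\leq h$.

Let $z^{jl}\equiv g^{jl}+q\tilde g^{jl}$. For every $i$, $j$ and $s\in S_i$, we
claim that
\begin{equation}
\sum_{l\neq j}z^{jl}_{is}=\sum_{l\neq j}z^{lj}_{is}. \tag{A.1}
\end{equation}
If $s=j$, the two sides are $f$ and $qJ=f$. If $j\in S_i$ and $s\neq j$, they
are $q$ and $q\cdot f/f=q$. If $j\notin S_i$, they are $q\{1+(k-1)/f\}=1$ and
$1$. This proves (A.1).

Given the treatments, the mean of $\hat\theta$ under mean outcomes $m$ is
$T(m)\equiv b_0+\sum_ib_im_{iD_i}$. Write $T_{jl}\equiv T_j-T_l$. On the event
$A\equiv\{D_i\in S_i\text{ for all }i\}$, (A.1) gives
\[
\sum_{j\neq l}\{T_{jl}(hg^{jl})+qT_{jl}(h\tilde g^{jl})\}=0.
\]
Indeed, the intercepts cancel between $(j,l)$ and $(l,j)$, and the coefficient
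of $b_{ij}$ is $h$ times the difference of the two sides of (A.1) at $s=D_i$.

Now average the conditional biases $T_{jl}(hg^{jl})$ and
$T_{jl}(h\tilde g^{jl})+h$ over all pairs, with weights proportional to $1$ and
$q$. On $A$, the average is $hq/(1+q)$. By Jensen's inequality, the same
weighted average of the expected absolute errors is at least $P(A)hq/(1+q)$, so
one of the models has at least this error. Since $P(A)\geq1-N\tau_k$ and
$q/(1+q)=(J+1-k)/(2J+1-k)$, (2.3) follows.\bigskip

\noindent\textbf{Proof for Theorem 2}\medskip

The set $\{v\in B:c'v\leq t\}$ is compact, convex and non-empty. Consider its
image on the coordinates with $p_{ij}>0$. Then $d_{ict}$ is the squared distance
from this image in a weighted Euclidean norm. So $d_{ict}$ is convex and
differentiable, with partial derivatives $2p_{ij}a_{ict,j}(y)$. Writing $a_j$
for $a_{ict,j}(y)$, the projection inequality gives
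\begin{equation}
\sum_jp_{ij}a_j(y_j-v_j)\ \geq\ \sum_jp_{ij}a_j^2=d_{ict}(y)\qquad
\text{for all }v\in B\text{ with }c'v\leq t. \tag{A.2}
\end{equation}
Also, $|a_j|\leq1$, and $a_j=0$ when $c_j=0$. Hence $|\xi_{ict}|\leq1$, and the
weights stay positive.

We first bound the total weight. Moving coordinate $D_i$ of $\hat y_i$ toward
$Y_i$ keeps the vector in $B$. The first-order condition in Step 1 thus gives
\[
\sum_{c,t}W_{ct}\,p_{iD_i}\,a_{ict,D_i}(\hat y_i)\,(Y_i-\hat y_{iD_i})\geq0.
\]
If $p_{iD_i}>0$, this says $\sum_{c,t}W_{ct}\xi_{ict}\leq0$. If $p_{iD_i}=0$,
all $\xi_{ict}$ are zero. So the total weight never increases, and
\begin{equation}
\prod_{i=1}^N(1+\xi_{ict}/4)\leq M\qquad\text{for all }(c,t). \tag{A.3}
\end{equation}

Next fix $c$, and let $t$ be the smallest grid point with $t\geq\max_ic'm_i$.
Write $d_i\equiv d_{ict}(\hat y_i)$, $\xi_i\equiv\xi_{ict}$,
$a_j\equiv a_{ict,j}(\hat y_i)$, and
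\[
\Delta_{ij}\equiv|\sqrt{\pi_{ij}}-\sqrt{p_{ij}}|,\qquad
\Delta_i^2\equiv\sum_{j:c_j\neq0}\Delta_{ij}^2 .
\]
Let $E_i$ be the expectation given the subjects before $i$, who determine
$\hat y_i$ and $d_i$. Use (A.2) with $v=m_i$, the bound
$|\pi_{ij}-p_{ij}|\leq\Delta_{ij}^2+2\sqrt{p_{ij}}\Delta_{ij}$, and the
Cauchy--Schwarz inequality:
\begin{align*}
E_i(\xi_i)&=\sum_j\pi_{ij}a_j(\hat y_{ij}-m_{ij})\ \geq\
d_i-2\sqrt{d_i}\Delta_i-\Delta_i^2,\\
E_i(\xi_i^2)&\leq\sum_j\pi_{ij}a_j^2\ \leq\ (\sqrt{d_i}+\Delta_i)^2.
\end{align*}
Since $(1+x)^{-1}\leq1-x+4x^2/3$ for $|x|\leq1/4$,
\[
E_i\Big(\frac1{1+\xi_i/4}\Big)\leq
1-\frac{d_i}6+\frac23\sqrt{d_i}\Delta_i+\frac{\Delta_i^2}3
\leq\exp\Big(-\frac{d_i-20\Delta_i^2}{12}\Big),
\]
where the last step uses
$(2/3)\sqrt{d_i}\Delta_i\leq d_i/12+4\Delta_i^2/3$. Hence
\[
\prod_{i\leq n}\frac{\exp\{(d_i-20\Delta_i^2)/12\}}{1+\xi_i/4},\qquad n=0,...,N,
\]
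is a supermartingale starting at $1$. With (A.3) and
$\sum_i\Delta_i^2\leq N\bar\eta^2$, this gives
$E\exp(\sum_id_i/12)\leq M\exp(20N\bar\eta^2/12)$. By Markov's inequality and
(3.2),
\[
P\Big(\sum_id_i>N\epsilon^2\Big)\leq\frac\delta{|\mathcal C|}.
\]
Outside this event, $\hat u_c\leq t\leq\max_ic'm_i+1/N$. A union bound over $c$
gives (3.5). The last claim follows from $c'\hat\theta\leq\hat u_c+\hat r$.
\bigskip

\noindent\textbf{Proof for Theorem 3}\medskip

Write $\hat u_{jl}$ for $\hat u_c$ with $c=e_j-e_l$, and regard it as the length
of a directed edge from $j$ to $l$. The inequalities
$\theta_j-\theta_l\leq\hat u_{jl}+r$ have a solution if and only if no simple
cycle has a negative total of $\hat u_{jl}+r$. Necessity follows by summing
around a cycle. For sufficiency, let $\theta_j$ be the least total along a path
from $j$ to $0$. Hence $-\hat r$ is the minimum cycle mean (Karp 1978), that
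is, the smallest average edge length of a simple cycle.

Fix $k$ with $\Omega_k>0$, and let
$\sigma\equiv\sqrt2(\epsilon+\eta)/\sqrt{\Omega_k}$. For a set $S$ of $k$
treatments, define
\[
w_i\equiv\frac{\min_{s\in S}\pi_{is}}{\sum_{n=1}^N\min_{s\in S}\pi_{ns}},\qquad
\bar y\equiv\sum_iw_i\hat y_i .
\]
Then $w_i\leq\pi_{is}/(N\Omega_k)$ for all $s\in S$. For a pair $(j,l)$, let
$v_i$ be a minimizer in (3.3) at $y=\hat y_i$ and $t=\hat u_{jl}$. Put
$\bar v\equiv\sum_iw_iv_i$, so that $\bar v\in B$ and
$\bar v_j-\bar v_l\leq\hat u_{jl}$. By (3.1), (3.4), $|\hat y_{is}-v_{is}|\leq1$
and Minkowski's inequality,
\[
\frac1N\sum_i\sum_{s\in\{j,l\}}\pi_{is}(\hat y_{is}-v_{is})^2\leq(\epsilon+\eta)^2.
\]
Jensen's inequality and the Cauchy--Schwarz inequality then give
$\sum_{s\in S\cap\{j,l\}}|\bar y_s-\bar v_s|\leq\sigma$. Therefore
\begin{align}
\hat u_{jl}&\geq\bar y_j-\bar y_l-\sigma&&\text{if }j,l\in S,\tag{A.4}\\
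\hat u_{jl}&\geq-\bar y_l-\sigma&&\text{if }l\in S,\tag{A.5}\\
\hat u_{jl}&\geq\bar y_j-1-\sigma&&\text{if }j\in S.\tag{A.6}
\end{align}

Take a simple cycle with $\ell$ edges. If $\ell\leq k$, choose $S$ containing
its vertices and sum (A.4). The mean length is at least $-\sigma$. This covers
all cycles when $k=J+1$. It also gives Remark 6, where every simple cycle has
the two vertices $0$ and $d$.

If $\ell>k$, take $k$ consecutive vertices $j_1,...,j_k$ of the cycle as $S$.
Use (A.5) for the edge entering $j_1$, (A.4) for the $k-1$ inner edges, and
(A.6) for the edge leaving $j_k$. The sum of these $k+1$ lengths is at least
$-1-(k+1)\sigma$. Add this over the $\ell$ starting points, which counts each
edge $k+1$ times. The mean length is at least $-1/(k+1)-\sigma$. Thus
\begin{equation}
\hat r\leq\frac1{k+1}+\sigma. \tag{A.7}
\end{equation}

For the bound involving $H$, let $2\leq k<\ell$, let $\beta$ attain (2.1), and
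work on the event (3.5). Apply (A.4) to the $k-1$ inner edges and to the pair
$(j_k,j_1)$:
\[
\sum_{a=1}^{k-1}\hat u_{j_aj_{a+1}}\ \geq\ -\hat u_{j_kj_1}-k\sigma\ \geq\
\beta_{j_1}-\beta_{j_k}-H-\frac1N-k\sigma.
\]
Add this over the $\ell$ starting points. The $\beta$'s cancel, and each edge
is counted $k-1$ times. Since $k/(k-1)\leq2$,
\begin{equation}
\hat r\leq\frac H{k-1}+2\sigma+\frac1N. \tag{A.8}
\end{equation}

On the event (3.5), which does not depend on $k$, Theorem 2 now gives
$L(\hat\theta)\leq B_k+2\sigma+2/N$ for all $k$. By (3.2),
$\eta\leq\epsilon/\sqrt{20}$ and $\epsilon^2\geq24/N$. As $\Omega_k\leq1$,
\[
2\sigma+\frac2N\leq
\Big\{2\sqrt2\Big(1+\frac1{\sqrt{20}}\Big)+\frac2{\sqrt{24}}\Big\}
\frac\epsilon{\sqrt{\Omega_k}}\leq\frac{4\epsilon}{\sqrt{\Omega_k}},
\]
which proves (3.6).

Taking $\theta=0$ in (3.4) shows $\hat r\leq1$, so $L(\hat\theta)\leq3$ always.
This gives the bound for the expectation. The last claim follows from that
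bound, $\epsilon\geq N^{-1/2}$, and (2.2) with $h=1$.\bigskip

\noindent\textbf{Proof for Theorem 4}\medskip

By linear programming duality, $\rho(s)$ is the maximum of $-\sum_c\nu_ct_c$
over probability vectors $\nu$, numbers $t_c\in[-1,1]$ and arrays
$y,v^c\in B^N$ such that
\begin{equation}
\sum_c\nu_cc=0,\qquad c'v_i^c\leq t_c\ \text{ for all }i,c,\qquad
\Vert y-v^c\Vert\leq s\ \text{ for all }c. \tag{A.9}
\end{equation}
Call such a collection a configuration. Shrinking all arrays toward $1/2$ by a
factor $\lambda\in[0,1]$ multiplies the contrasts and the distances by
$\lambda$, because $\sum_jc_j=0$. We multiply the $t_c$'s by $\lambda$ as well.
Hence $\rho$ is non-decreasing, and $\rho(\lambda s)\geq\lambda\rho(s)$. For
$s\leq1$, the choice $y_{ij}=1/2$,
$v_{ij}^c=\{1-s\cdot\mathrm{sign}(c_j)\}/2$ and uniform $\nu$ gives
$\rho(s)\geq s$.

For the upper bound, (3.4) implies $\hat u_c\geq u_c(\hat y,\epsilon)$, so
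$\hat r\leq\rho(\epsilon)$ always. Then
$L_{\mathcal C}(\hat\theta)\leq\rho(\epsilon)+1/N$ on the event (3.5), and
$L_{\mathcal C}(\hat\theta)\leq\rho(\epsilon)+2$ off it. Since $\delta=1/N$,
\[
R(\hat\theta)\leq\rho(\epsilon)+3N^{-1/2}\leq4\rho(\epsilon)\leq
4(\epsilon/\epsilon_0)\rho(\epsilon_0).
\]
By (3.2), $(\epsilon/\epsilon_0)^2\leq20+12\log(|\mathcal C|MN)$.

For the lower bound, note that any configuration and any $\tilde\theta$ satisfy
\begin{equation}
-\sum_c\nu_ct_c\leq\sum_c\nu_c(c'\tilde\theta-t_c)_+ . \tag{A.10}
\end{equation}
Let $P_0$ be the distribution with PS $p$ and binary outcomes with means $y$.
Averaging the arrays over subjects with the same $X_i$ preserves (A.9), so the
arrays may be taken to be functions of $X_i$.

First take an optimal configuration for $s=N^{-1/2}$, and shrink it by $1/2$.
All entries are now in $[1/4,3/4]$. Let $P_c$ have PS $p$ and binary outcomes
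with means $v^c$. Then
\[
E_c\Big(\frac{dP_0}{dP_c}\Big)^2=\prod_i\Big\{1+\sum_j
\frac{p_{ij}(y_{ij}-v^c_{ij})^2}{v^c_{ij}(1-v^c_{ij})}\Big\}
\leq\exp\Big(\frac{16}3\cdot\frac14\Big)<4.
\]
Under $P_c$, $(c'\tilde\theta-t_c)_+\leq L_{\mathcal C}(\tilde\theta)$. The
Cauchy--Schwarz inequality gives
$E_0(c'\tilde\theta-t_c)_+\leq2R(\tilde\theta)$. By (A.10),
$R(\tilde\theta)\geq\rho(N^{-1/2})/4$.

Next let $\bar\eta>0$, so that the $X_i$'s are distinct. We hide confounding
in subject-specific signs, an idea going back to Robins and Ritov (1997). Take
an optimal configuration for $s=\bar\eta$, and shrink it by $1/8$. For a fixed
$c$, put
\[
g_{ij}\equiv y_{ij}-v_{ij}^c,\qquad\bar g_i\equiv\sum_jp_{ij}g_{ij},\qquad
x_{ij}\equiv4(g_{ij}-\bar g_i).
\]
Then $|g_{ij}|\leq1/8$, $|x_{ij}|\leq1$ and $\sum_jp_{ij}x_{ij}=0$. For signs
$\zeta_i=\pm1$, consider binary outcomes with
\[
\pi_{ij}=p_{ij}(1+\zeta_ix_{ij}),\qquad
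m_{ij}=v_{ij}^c+\bar g_i+\zeta_i/4\ \in[1/16,15/16].
\]
For every choice of signs, $c'm_i=c'v_i^c\leq t_c$. Also, because
$(\sqrt{1+x}-1)^2\leq x^2$,
\[
\eta^2\leq\frac1N\sum_{i,j}p_{ij}x_{ij}^2\leq16\Vert y-v^c\Vert^2\leq\bar\eta^2.
\]
Averaging over independent fair signs leaves the subjects independent, with
\[
P(D_i=j)=p_{ij},\qquad
P(D_i=j,Y_i=1)=p_{ij}(v_{ij}^c+\bar g_i+x_{ij}/4)=p_{ij}y_{ij}.
\]
So the mixture is exactly $P_0$, and
$E_0(c'\tilde\theta-t_c)_+\leq R(\tilde\theta)$. By (A.10),
$R(\tilde\theta)\geq\rho(\bar\eta)/8$. The two lower bounds together give
(3.8).\bigskip

\noindent\textbf{Proof for (4.2)}\medskip

Let $|S|=n$ and $\kappa\geq2$, and let $G$ be the range of
$\{X^{(j)}:j\in S\}$. Since $\min_{j\in S}\pi_j\leq e^{-\kappa G}$ and
$P(G\leq u)\leq nu^{n-1}$, we have
$E(\min_{j\in S}\pi_j)\leq n!\,\kappa^{1-n}$.

For the converse, suppose that a given coordinate in $S$ exceeds $1/2$, that
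the others in $S$ are within $1/\kappa$ below it, and that those outside $S$
are below $1/2$. This event has probability at least $2^{-J-1}\kappa^{1-n}$,
and on it $\min_{j\in S}\pi_j\geq1/\{e(J+1)\}$. Hence
$\sum_i\min_{j\in S}\pi_{ij}$ has a mean of exact order $\kappa^{\alpha+1-n}$.
Its variance is at most its mean.

There are finitely many sets $S$. Chebyshev's inequality for $n=k$ and Markov's
inequality for $n=k+1$ give the first two limits in (4.2). Finally, each
$j\notin S_i$ has the smallest PS in $S_i\cup\{j\}$. So
$N\tau_k\leq\sum_{|S|=k+1}\sum_i\min_{j\in S}\pi_{ij}$, which tends to zero in
probability.\bigskip

\begin{center}
{\LARGE REFERENCES}
\end{center}

Angrist, J.D., 1998, Estimating the labor market impact of voluntary military
service using social security data on military applicants, Econometrica 66,
249-288.

Blackwell, D., 1956, An analog of the minimax theorem for vector payoffs,
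Pacific Journal of Mathematics 6, 1-8.

Blandhol, C., J. Bonney, M. Mogstad and A. Torgovitsky, 2022, When is TSLS
actually LATE?, NBER Working Paper 29709.

Cesa-Bianchi, N., Y. Mansour and G. Stoltz, 2007, Improved second-order bounds
for prediction with expert advice, Machine Learning 66, 321-352.

Donoho, D.L. and R.C. Liu, 1991, Geometrizing rates of convergence, II, Annals
of Statistics 19, 633-667.

Goldsmith-Pinkham, P., P. Hull and M. Koles\'ar, 2024, Contamination bias in
linear regressions, American Economic Review 114, 4015-4051.

Imbens, G.W., 2000, The role of the propensity score in estimating
dose-response functions, Biometrika 87, 706-710.

Karp, R.M., 1978, A characterization of the minimum cycle mean in a digraph,
Discrete Mathematics 23, 309-311.

Lee, M.J., 2023, Subsample least squares estimator for heterogeneous effects of
multiple treatments with any outcome variable, arXiv preprint.

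Li, F. and F. Li, 2019, Propensity score weighting for causal inference with
multiple treatments, Annals of Applied Statistics 13, 2389-2415.

Manski, C.F., 1990, Nonparametric bounds on treatment effects, American
Economic Review 80, 319-323.

McClean, A., Y. Li, S. Bae, M.A. McAdams-DeMarco, I. D\'iaz and W. Wu, 2024,
Comparing causal parameters with many treatments and positivity violations,
arXiv:2410.13522.

Robins, J.M. and Y. Ritov, 1997, Toward a curse of dimensionality appropriate
(CODA) asymptotic theory for semi-parametric models, Statistics in Medicine 16,
285-319.

Vovk, V., A. Takemura and G. Shafer, 2005, Defensive forecasting, Proceedings
of the Tenth International Workshop on Artificial Intelligence and Statistics,
365-372.

Yoshida, K., S. Hern\'andez-D\'iaz, D.H. Solomon et al., 2017, Matching weights
to simultaneously compare three treatment groups: comparison to three-way
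matching, Epidemiology 28, 387-395.

\end{document}
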